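# Learning Foraging Thresholds for Competing Lizards: Convergence in Territorial Populations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Goldberg, Hart and Wilson proved that a solitary lizard using Roughgarden's learning rule finds its optimal foraging threshold with probability one. We extend their theorem to every locally finite population, finite or infinite, of lizards that compete for territory. Each lizard claims the prey that pass its current threshold. A disputed prey belongs to the claimant for which it is most profitable, and is lost if that lizard is away. For Poisson prey satisfying a uniform regularity condition, there is exactly one equilibrium, and with probability one every lizard converges to it. Prey may differ in value and may escape, provided the lizard knows their expected yield, and running may cost more than waiting. For finite populations with positive limiting rates, the error is $O(\sqrt{\log\log t/t})$, and under a differentiability condition it is asymptotically normal. Territoriality cannot simply be dropped. If a lizard may take the prey of an absent neighbor, then for a suitable non-uniform prey density three lizards fail to converge with positive probability.

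## 1. Introduction

An anole hunts from a perch, and it must decide which of the prey that it sees are worth the trip. Roughgarden [12] proposed that it pursues a prey exactly when doing so would improve its lifetime average intake. For a lizard that minimizes the time per prey, this rule defines a threshold distance $X_t$ that changes with experience. Goldberg, Hart and Wilson [4] proved that $X_t$ converges almost surely to the distance $X^*$ predicted by optimal foraging theory. Their lizard lives alone on a uniform lawn, always catches its prey, and pays the same for running as for waiting. They point out that their analysis covers neither unequal energy costs, nor escaping prey, nor competition.

The solitary forager has also been studied in other settings. McNamara [9] proved convergence for a general renewal process controlled by its own empirical reward rate, with the estimate updated at each renewal. Neely [11] obtained optimal orders of convergence for renewal optimization with a Robbins–Monro iteration. Boursier, Garrec, Perchet and Scarsini [2] bounded the regret of an agent that accepts or declines Poisson offers. Each of these works has one learner and a fixed distribution of opportunities.

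Competition removes both features. A lizard that is doing badly widens its threshold and takes ground from its neighbors, which then widen theirs. In an infinite population, such disturbances may keep arriving from arbitrarily far away. According to [4], Roughgarden considered models with competition, but we know of no convergence proof for any of them. The territorial model used here is our own formulation.

We show that under territorial competition the unchanged rule brings every lizard to the unique equilibrium with probability one (Theorem 1). The perches may form any locally finite configuration, with no bound on their density. The prey must satisfy the regularity conditions of Section 2, and running must cost at least as much as waiting. The theorem of [4] is the case of one lizard. Our model also includes the other generalizations listed in [4], although for one lizard these are close to McNamara's theorem. The main advance is the treatment of competition.

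For finite populations with positive limiting rates we also give a rate of convergence and, when the drift is differentiable at the equilibrium, a central limit theorem (Theorem 2). Finally, we give three lizards on a non-uniform lawn that fail to converge with positive probability if trespassing is allowed (Theorem 3).

Several ideas come from earlier work. Trapping a learning process between its lower and upper limits follows Milgrom and Roberts [10]. Consistent preferences are the source of uniqueness in the stable allocations of Hoffman, Holroyd and Peres [7], where territories have prescribed areas and there is no learning. Our counterexample realizes a ring of three inhibitors, an oscillator of the kind studied by Glass and Pasternack [3]. Benaïm and Faure [1] prove convergence theorems for cooperative stochastic approximation, but they need a finite-dimensional, smooth, irreducible system, and we assume none of these properties in Theorem 1.

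## 2. Formulation of the Model

A prey has a *type* $x$, consisting of its location $y(x)\in\mathbb R^2$ and its kind. It also has a hidden mark $u\in[0,1]$, which decides such things as whether it escapes. Prey land according to a Poisson process with intensity $dt\,\mu(dx)\,du$. We assume that the $\mu$-measure of the prey located in a unit disk is bounded uniformly over all such disks.

The lizards are indexed by $I\subseteq\mathbb N$. Lizard $i$ has a perch $z_i$, and each bounded region contains the perches of only finitely many lizards. A pursuit of $x$ takes time $p_i(x)>0$, including the return, and yields energy $\xi_i(x,u)\in[0,1]$. Prey that the lizard cannot see have yield zero. The lizard knows the mean yield $g_i(x)=\int_0^1\xi_i(x,u)\,du$, and hence the *profitability*
$$q_i(x)=g_i(x)/p_i(x).$$

We assume that for every $c>0$ there are constants $L(c)$ and $C(c)$, independent of $i$, such that
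$$q_i(x)>c\ \Longrightarrow\ |y(x)-z_i|\le L(c),\qquad
\mu\{c'<q_i\le c''\}\le C(c)(c''-c')\quad(c\le c'\le c''). \tag{1}$$
In particular, $m(c)=\sup_i\mu\{q_i>c\}$ is finite.

Condition (1) holds in the usual situation. Suppose that prey have bounded density and that a pursuit to distance $d$ takes time $2d/v_i$, with the speeds $v_i$ bounded. Suppose also that the mean yield of each kind of visible prey is nonincreasing in $d$. Then the visible prey of one kind with $c'<q_i\le c''$ lie in an annulus of radius at most $L(c)$ and width at most $L(c)(c''-c')/c$.

Let $b_i$ be the amount by which the energy cost of running exceeds that of waiting, per unit time. We assume $0\le b_i\le b$ for some constant $b$. At time $t_0>0$ all lizards are on their perches. Let $\tau_i(t)$ be the time that lizard $i$ spends on its perch during $[t_0,t]$, and put
$$G_i(t)=G_i(t_0)+b_i\tau_i(t)+(\text{total yield of pursuits completed by time }t),\qquad \gamma_i(t)=G_i(t)/t.$$
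The initial values are given, with $G_0=\inf_iG_i(t_0)>0$. The *rate* $\gamma_i(t)$ is the lizard's average net intake plus its constant running cost. A pursuit is expected to improve this average when $(G_i+g_i)/(t+p_i)>G_i/t$. The learning rule is therefore that lizard $i$ *claims* $x$ at time $t$ if
$$q_i(x)>\gamma_i(t).$$
Thus the rate is also the lizard's threshold, measured in units of profitability.

Disputes are settled by rank. Lizard $j$ *outranks* lizard $i$ at $x$ if $\phi_j(q_j(x))>\phi_i(q_i(x))$, with ties broken by index. If $I$ is infinite, every $\phi_i$ is the identity. If $I$ is finite, the $\phi_i$ may be any continuous strictly increasing functions on $[0,\infty)$, which allows handicaps and dominance hierarchies. When all visible prey yield one unit and each $\phi_i$ is the identity, the lizard with the shortest trip ranks highest.

A prey belongs to its highest-ranked claimant. That lizard pursues it if it is on its perch, and otherwise the prey is lost. We call this *territorial competition*.

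For a vector $\gamma\in[0,\infty)^I$, the prey *available* to $i$ and the *territory* of $i$ are
$$B_i(\gamma)=\{x:\ q_j(x)\le\gamma_j\text{ for every }j\text{ that outranks }i\text{ at }x\},\qquad A_i(\gamma)=B_i(\gamma)\cap\{q_i>\gamma_i\}.$$
Territories are disjoint. Define
$$h_i(c;\gamma)=b_i-c+\int_{B_i(\gamma)}(g_i-cp_i)_+\,d\mu,\qquad H_i(\gamma)=h_i(\gamma_i;\gamma).$$
The integral is finite for $c>0$ and may be infinite for $c=0$. An *equilibrium* is a vector with $H_i(\gamma)=0$ for all $i$.

To interpret this, note that a lizard that pursues the prey in a fixed set $A$ whenever it is on its perch has long-run rate $(b_i+\int_Ag_i\,d\mu)/(1+\int_Ap_i\,d\mu)$. The equation $H_i(\gamma)=0$ says that $\gamma_i$ is the maximum of this ratio over $A\subseteq B_i(\gamma)$, attained at $A_i(\gamma)$. So at an equilibrium each lizard forages optimally given the claims of the others. Its rate is positive if $b_i>0$, or if it outranks everyone on a set of positive measure on which $g_i>0$.

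We will use three properties of $h_i$.

* **(P1)** $h_i(c;\gamma)+c$ is nonincreasing in $c$. It is nondecreasing in $\gamma$ and does not depend on $\gamma_i$.
* **(P2)** For $c>0$, $h_i(c;\gamma)$ is continuous under coordinatewise convergence of $\gamma$. Indeed, $\{q_i>c\}$ has finite measure, only finitely many lizards can outrank $i$ on it, and positive level sets of the $q_j$ are null by (1).
* **(P3)** If $c\ge\bar c:=1+b+m(1)$, then $h_i(c;\gamma)\le-1$.

In the model of [4] there is one lizard, with $b_1=0$, speed $v$, and yield one throughout a wedge. Prey land within distance $X$ at rate $\alpha X^2$. Then $G_1(t)$ counts the prey caught, the threshold distance is $X_t=v/(2\gamma_1(t))$, and $H_1=\alpha X^2/3-v/(2X)$. The equilibrium is $X^*=(3v/2\alpha)^{1/3}$.

## 3. Overview

After constructing the process in Lemma 1, we study $\log\gamma_i$. Lemma 2 shows that, up to a convergent error, it moves with drift $H_i/G_i$ while the lizard waits. The error converges because the gains that cause the noise also increase the denominator $G_i$. This argument needs no prior bound on the thresholds and no information about the neighbors.

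Let $\gamma^-$ and $\gamma^+$ be the vectors of lower and upper limits of the rates. Lemma 3 deduces that $H_i(\gamma^-)\le0\le H_i(\gamma^+)$ for every $i$. Lemma 4 shows that these inequalities force $\gamma^-=\gamma^+$. The reason is that a gap at one lizard must be caused by a gap at a better-placed lizard. In a finite population this is immediately contradictory. In an infinite population the chain of causes need not end, so we sum the gaps and apply Gronwall's inequality with the *rate* as the variable. Theorem 1 follows.

The same ordering makes the linearized system triangular (Lemma 5), and this gives Theorem 2. For Theorem 3, Lemma 6 reduces a system of trespassing lizards to a piecewise constant flow, and Lemma 7 shows that paths following this flow cannot settle. The martingale facts (M1)–(M3) that we use are stated in the appendix.

## 4. Technical Results

**Lemma 1:** *Almost surely, the landings determine a unique evolution of the population, in which each lizard makes finitely many pursuits in any bounded time interval.*

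**Proof:** On $[t_0,T]$ every rate is at least $G_0/T$. So a prey can be claimed only by the finitely many lizards within distance $L=L(G_0/T)$ of it. Their states are determined by the fates of earlier prey within distance $2L$ of it.

Consider chains of $k$ successively earlier prey that start in a fixed bounded region and take steps of length at most $2L$. The expected number of such chains is at most $(CT)^k/k!$ for a constant $C$. Hence almost surely the fate of each prey depends on finitely many earlier prey, and the fates can be determined in order. (This is the construction of Harris [6].) ∎

We use the filtration of the marked Poisson process. The pursuits begun by lizard $i$ have compensator $\mathbf 1\{x\in A_i(\gamma(t))\}\,d\tau_i(t)\,\mu(dx)\,du$.

Let $\tilde\gamma_i(t)$ equal $\gamma_i(t)$ while lizard $i$ is on its perch. During a pursuit, let it equal the value that $\gamma_i$ will have on the lizard's return. This process is adapted, since the mark of a prey enters the filtration when the prey lands.

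**Lemma 2:** *Almost surely, the following hold for every $i$.*

*(a) $\tilde\gamma_i$ and $\gamma_i$ have the same lower limit and the same upper limit.*

*(b) There is a process $R_i(t)$, converging to a finite limit, such that*
$$\log\tilde\gamma_i(t)=\int_{t_0}^t\frac{H_i(\gamma(s))}{G_i(s)}\,d\tau_i(s)+R_i(t).$$

*(c) If $\inf_t\tilde\gamma_i(t)>0$, then $\int_{t_0}^\infty d\tau_i/G_i=\infty$.*

**Proof:** Write $G=G_i$ and $\tau=\tau_i$. Let the $k$th pursuit begin at time $s_k$, and have duration $\hat p_k$, yield $\hat\xi_k$ and mean yield $\hat g_k$. Put $\hat G_k=G(s_k)$ and $a_k=\gamma_i(s_k)\hat p_k$. The learning rule gives $a_k<\hat g_k\le1$, and $\hat p_k/s_k=a_k/\hat G_k$.

(a) During the $k$th pursuit, $\tilde\gamma_i/\gamma_i$ lies between $(1+1/\hat G_k)^{-1}$ and $1+1/\hat G_k$. If $G\to\infty$, this ratio tends to one. Otherwise both processes tend to zero.

(b) While the lizard waits, $d\log\tilde\gamma_i=(b_i-\gamma_i)\,d\tau/G$. At time $s_k$, $\log\tilde\gamma_i$ jumps by
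$$\log\Big(1+\frac{\hat\xi_k}{\hat G_k}\Big)-\log\Big(1+\frac{a_k}{\hat G_k}\Big)=\frac{\hat\xi_k-a_k}{\hat G_k}+r_k,\qquad |r_k|\le\frac{\hat\xi_k+\hat g_k}{2\hat G_k^2}.$$
Since $\hat G_{k+1}\ge\hat G_k+\hat\xi_k$,
$$\sum_k\frac{\hat\xi_k}{\hat G_k^2}\le\Big(1+\frac1{G_0}\Big)\sum_k\Big(\frac1{\hat G_k}-\frac1{\hat G_k+\hat\xi_k}\Big)\le\Big(1+\frac1{G_0}\Big)\frac1{G_0}.$$
The decision to pursue does not depend on the mark, so $\sum_k\hat g_k/\hat G_k^2$ has the same expectation as this sum. Thus $\sum_k|r_k|<\infty$ almost surely.

Also $(\hat\xi_k-a_k)^2\le\hat\xi_k+\hat g_k$. Hence the compensated sum of the terms $(\hat\xi_k-a_k)/\hat G_k$ is a martingale bounded in $L^2$, and it converges. The compensator is
$$\int\frac{d\tau}{G}\int_{A_i(\gamma)}(g_i-\gamma_ip_i)\,d\mu.$$
Adding the drift from waiting gives $\int H_i\,d\tau/G$.

(c) Suppose $\tilde\gamma_i\ge c>0$ at all times. The number $n(t)$ of pursuits begun by time $t$ has compensator at most $m(c)\tau(t)$, so $n(t)=O(1+\tau(t))$ by (M1). Each pursuit lasts at most $1/c$, so $t-t_0\le\tau(t)+n(t)/c$. It follows that $\tau(t)\to\infty$. Finally, $G(t)\le G(t_0)+b\tau(t)+n(t)=O(1+\tau(t))$, so the integral diverges. ∎

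**Lemma 3:** *Let $\gamma_i^-=\liminf_t\gamma_i(t)$ and $\gamma_i^+=\limsup_t\gamma_i(t)$. Almost surely, for every $i$, we have $\gamma_i^+\le\bar c$ and $H_i(\gamma^-)\le0\le H_i(\gamma^+)$.*

**Proof:** Fix an outcome for which Lemma 2 holds. We first prove two implications, for any $c,\delta>0$:
$$h_i(c;\gamma(t))\ge\delta\text{ for all large }t\ \Longrightarrow\ \gamma_i^-\ge c, \tag{2}$$
$$h_i(c;\gamma(t))\le-\delta\text{ for all large }t\ \Longrightarrow\ \gamma_i^+\le c. \tag{3}$$
Put $Y(t)=R_i(\infty)+\int_{t_0}^tH_i\,d\tau_i/G_i$. Then $Y$ is continuous and $Y-\log\tilde\gamma_i\to0$. Fix $\eta>0$.

Under the hypothesis of (2), consider a large time at which $Y<\log c-\eta$. If the lizard is on its perch, then $\gamma_i<c$, and so $H_i\ge\delta$ by (P1). Thus $dY\ge\delta\,d\tau_i/G_i$ whenever $Y$ is below the level $\log c-\eta$. In particular, $Y$ eventually cannot cross this level downward. If it stayed below the level forever, it would be eventually nondecreasing, and hence bounded below. Lemma 2(c) would then give $Y\to\infty$, a contradiction. Letting $\eta\to0$ and using Lemma 2(a) proves (2).

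Under the hypothesis of (3), we similarly have $dY\le-\delta\,d\tau_i/G_i$ at large times when $Y>\log c+\eta$. If $Y$ stayed above this level forever, Lemma 2(c) would give $Y\to-\infty$. This proves (3), and (P3) now gives $\gamma_i^+\le\bar c$.

Let $c>\gamma_i^-$. The coordinatewise minimum $\gamma(t)\wedge\gamma^-$ converges to $\gamma^-$ in every coordinate. By (P1) and (P2),
$$\liminf_t h_i(c;\gamma(t))\ge h_i(c;\gamma^-).$$
So (2) forces $h_i(c;\gamma^-)\le0$. Letting $c\downarrow\gamma_i^-$ gives $H_i(\gamma^-)\le0$, by monotone convergence.

In the same way, (3) gives $h_i(c;\gamma^+)\ge0$ for $0<c<\gamma_i^+$, and we let $c\uparrow\gamma_i^+$. If $\gamma_i^+=0$, then $H_i(\gamma^+)\ge0$ holds by definition. ∎

**Lemma 4:** *Let $\gamma^-\le\gamma^+$ be any vectors in $[0,\infty)^I$ with $H_i(\gamma^-)\le0\le H_i(\gamma^+)$ for all $i$. Then $\gamma^-=\gamma^+$.*

**Proof:** By (P3), every $\gamma_i^+\le\bar c$. Put $\Delta_i=\gamma_i^+-\gamma_i^-$ and $E_i=A_i(\gamma^+)\setminus B_i(\gamma^-)$. The sets $E_i$ are disjoint. If $\gamma_i^+>0$, then (P1) gives $h_i(\gamma_i^+;\gamma^-)\le H_i(\gamma^-)-\Delta_i\le-\Delta_i$. Therefore
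$$\Delta_i\le h_i(\gamma_i^+;\gamma^+)-h_i(\gamma_i^+;\gamma^-)=\int_{E_i}(g_i-\gamma_i^+p_i)\,d\mu. \tag{4}$$
For each $x\in E_i$ there is a lizard $j$ that outranks $i$ at $x$ and satisfies $\gamma_j^-<q_j(x)\le\gamma_j^+$. For this lizard,
$$\Delta_j>0\qquad\text{and}\qquad\phi_i(\gamma_i^+)<\phi_i(q_i(x))\le\phi_j(q_j(x))\le\phi_j(\gamma_j^+). \tag{5}$$

*Case 1: $I$ is finite.* Suppose that some gap $\Delta_i$ is positive. Among the lizards with positive gaps, choose $i$ to maximize $\phi_i(\gamma_i^+)$. By (4), $E_i$ is nonempty, and (5) contradicts the choice of $i$.

*Case 2: $I$ is infinite.* Fix $c_0>0$, and put $L=L(c_0)$ and $w_i=e^{-|z_i|}$. For $c\ge c_0$, define
$$\Phi(c)=\sum_{i:\ \gamma_i^+\ge c}w_i\Delta_i.$$
For each $i$ in this sum, (4) gives $\Delta_i\le\mu(E_i)$, and the prey in $E_i$ lie within distance $L$ of $z_i$. By disjointness,
$$\Phi(c)\le e^L\int e^{-|y(x)|}\,\mu(dx)<\infty.$$
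This bound holds however densely the perches are packed.

Now let $\gamma_i^+\ge c$ and $x\in E_i$, and take $j$ as in (5). The functions $\phi$ are the identity, so $c\le\gamma_i^+<q_i(x)\le q_j(x)\le\gamma_j^+$. Since $p_i(x)\le1/c_0$,
$$g_i(x)-\gamma_i^+p_i(x)=p_i(x)\,(q_i(x)-\gamma_i^+)\le(\gamma_j^+-c)_+/c_0.$$
Both perches are within distance $L$ of the prey, so $w_i\le e^{2L}w_j$. Moreover, $x$ lies in the set $\{\max(\gamma_j^-,c_0)<q_j\le\gamma_j^+\}$, which has measure at most $C(c_0)\Delta_j$.

Multiply (4) by $w_i$, sum over $i$, and use disjointness again. With $C'=e^{2L}C(c_0)/c_0$, we obtain
$$\Phi(c)\le C'\sum_jw_j\Delta_j(\gamma_j^+-c)_+=C'\int_c^\infty\Phi(s)\,ds.$$
The function $\Phi$ is bounded and vanishes beyond $\bar c$. Iterating $k$ times gives $\Phi(c_0)\le\Phi(c_0)(C'\bar c)^k/k!$, so $\Phi(c_0)=0$. As $c_0$ was arbitrary, every $\Delta_i$ is zero. ∎

**Theorem 1:** *Every population satisfying the assumptions of Section 2 has exactly one equilibrium $\gamma^*$. Under territorial competition, with probability one, $\gamma_i(t)\to\gamma_i^*$ for all $i\in I$.*

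**Proof:** By Lemmas 3 and 4, almost surely all the rates converge, and the limit is an equilibrium. If $\gamma$ and $\gamma'$ are equilibria, then (P1) gives $H_i(\gamma\wedge\gamma')\le0\le H_i(\gamma\vee\gamma')$ for all $i$. Lemma 4 gives $\gamma=\gamma'$. ∎

We next consider the speed of convergence. Suppose that there are $N<\infty$ lizards and that all $\gamma_i^*>0$. Renumber the lizards so that $\phi_1(\gamma_1^*)\ge\dots\ge\phi_N(\gamma_N^*)$, keeping the original order for breaking ties in rank. Put
$$D_i(\gamma)=1+\int_{A_i(\gamma)}p_i\,d\mu,\qquad D_i^*=D_i(\gamma^*),$$
$$F_i(\gamma)=b_i-\gamma_i^*+\int_{A_i(\gamma)}(g_i-\gamma_i^*p_i)\,d\mu=H_i(\gamma)+(\gamma_i-\gamma_i^*)D_i(\gamma).$$
We write $|\cdot|$ for the maximum norm of a vector of rates.

**Lemma 5:** *As $\gamma\to\gamma^*$, the symmetric difference $A_i(\gamma)\triangle A_i(\gamma^*)$ has measure $O(|\gamma-\gamma^*|)$, and for some constant $C$,*
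$$|F_i(\gamma)|\le C\sum_{j<i}|\gamma_j-\gamma_j^*|+o(|\gamma-\gamma^*|).$$

**Proof:** Let $\eta=|\gamma-\gamma^*|$ be small. Let $S_j$ be the set on which exactly one of $q_j>\gamma_j$ and $q_j>\gamma_j^*$ holds. By (1), $\mu(S_j)=O(|\gamma_j-\gamma_j^*|)$.

Each $x\in A_i(\gamma)\triangle A_i(\gamma^*)$ lies in some $S_j$, where either $j=i$ or $j$ outranks $i$ at $x$. This proves the first assertion. For such an $x$ we have $q_i(x)>\gamma_i^*-\eta$, so $p_i(x)\le2/\gamma_i^*$ and $|g_i-\gamma_i^*p_i|\le2$.

If $j\ge i$, then also $\phi_i(q_i(x))\le\phi_j(\gamma_j^*+\eta)\le\phi_i(\gamma_i^*)+o(1)$. In that case $q_i(x)=\gamma_i^*+o(1)$ and $g_i-\gamma_i^*p_i=o(1)$, uniformly in $x$. Since $F_i(\gamma^*)=0$, integrating over the symmetric difference proves the second assertion. ∎

**Theorem 2:** *Consider territorial competition among $N<\infty$ lizards with all $\gamma_i^*>0$. With probability one,*
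$$|\gamma(t)-\gamma^*|=O\big(\sqrt{\log\log t/t}\,\big).$$
*Suppose also that $H$ is differentiable at $\gamma^*$. Put $K_{ii}=0$ and $K_{ij}=\partial_jH_i(\gamma^*)/D_i^*$ for $j\ne i$, and let $\Gamma$ be the diagonal matrix with*
$$\Gamma_{ii}=\frac1{D_i^*}\int_{A_i(\gamma^*)}\int_0^1(\xi_i-\gamma_i^*p_i)^2\,du\,d\mu.$$
*Then $K^N=0$, and $\sqrt t\,(\gamma(t)-\gamma^*)$ converges in distribution to the centered normal law with covariance*
$$\sum_{k,l=0}^{N-1}\binom{k+l}{k}K^k\,\Gamma\,(K^{\mathsf T})^l.$$

**Proof:** Put $Z(t)=t(\gamma(t)-\gamma^*)$. Let $M_i$ be the compensated sum of $\xi_i-\gamma_i^*p_i$ over those pursuits by lizard $i$ for which $q_i>\gamma_i^*/2$. Its jumps are at most 2 in size, and $\langle M_i\rangle_t\le Ct$. By Theorem 1, the restriction on $q_i$ eventually excludes nothing. Hence
$$Z_i(t)=M_i(t)+\int_{t_0}^tF_i(\gamma(s))\,d\tau_i(s)+O(1), \tag{6}$$
where the last term is almost surely bounded.

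Use the norm $\|z\|=\sum_i\varepsilon^i|z_i|$. If $\varepsilon$ is small enough, Lemma 5 gives $\|F(\gamma)\|\le\frac14\|\gamma-\gamma^*\|$ near $\gamma^*$. Put $J(t)=\int_{t_0}^t\|Z(s)\|\,ds/s$. Then there is an almost surely finite random variable $\Xi$ such that
$$\|Z(t)\|\le\|M(t)\|+\Xi+\tfrac14J(t).$$
Gronwall's inequality gives
$$J(t)\le t^{1/4}\int_{t_0}^t(\|M(s)\|+\Xi)\,s^{-5/4}\,ds. \tag{7}$$
The first assertion now follows from (M2).

For the second assertion, apply (M1) to the pursuit times to get $t=\int_{t_0}^tD_i(\gamma(s))\,d\tau_i(s)+o(t)$. By Lemma 5, it follows that $\tau_i(t)/t\to1/D_i^*$ and $\langle M_i\rangle_t/t\to\Gamma_{ii}$ almost surely. No prey is pursued by two lizards, so $\langle M_i,M_j\rangle=0$ for $i\ne j$. By (M3), $M(nr)/\sqrt n$ converges on $0\le r\le1$ to a Brownian motion $W$ with covariance $\Gamma$. (We set all processes to zero before $t_0$.)

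Since $D_i$ is continuous at $\gamma^*$, the map $F$ is differentiable there, with $\partial_jF_i=\partial_jH_i$ for $j\ne i$. By Lemma 5 its derivative is strictly lower triangular. So $K^N=0$, and (6) becomes
$$Z_i(t)=M_i(t)+\sum_{j<i}K_{ij}\int_{t_0}^t\frac{Z_j(s)}s\,D_i^*\,d\tau_i(s)+o(J(t))+O(1).$$

We have $\mathrm E\|M(s)\|=O(\sqrt s)$. By (7), $J(t)$ is therefore at most a variable of expectation $O(\sqrt t)$ plus a term that is almost surely $O(t^{1/4})$. After division by $\sqrt n$, the error terms above thus vanish in probability, uniformly for $t\le n$. For the same reason, the part of each integral with $s\le\delta n$ is negligible in probability as $n\to\infty$ and then $\delta\to0$. On $[\delta,1]$, the measures $D_i^*\,d\tau_i(nr)/n$ converge almost surely to Lebesgue measure.

Induction on $i$ now shows that $Z(nr)/\sqrt n$ converges in distribution, jointly with $M(nr)/\sqrt n$, to the solution of $\zeta(r)=W(r)+K\int_0^r\zeta(s)\,ds/s$. This solution is
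$$\zeta(r)=\sum_{k=0}^{N-1}K^k\int_0^r\frac{(\log(r/s))^k}{k!}\,dW(s).$$
The covariance of $\zeta(1)$ follows from $\int_0^1(\log(1/s))^{k+l}\,ds=(k+l)!$. ∎

For the solitary lizard of [4], $D_1^*=3$ and $\Gamma_{11}=\gamma_1^*/6$. So $\sqrt t\,(X_t-X^*)$ is asymptotically normal with variance $1/(2\alpha)$, whatever the lizard's speed.

We now change one feature of the model. Under *trespassing*, a prey goes to the highest-ranked claimant among those that are on their perches.

Our example has three lizards, indexed modulo 3, each with speed 2, $b_i=0$ and $\phi_i$ the identity. Pursuit time then equals distance. Every visible prey yields one unit, and we start from $t_0=1$ with $G_i(1)=1$.

Let $e_1,e_2,e_3$ be unit vectors at mutual angles of $120^\circ$, and let $0<\varepsilon<1/5$. Lizard $i$ perches at $z_i=(\varepsilon/5)e_i$ and sees the half-plane in front of it in direction $e_i$. Prey land uniformly on each of six small disks, and nowhere else.

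* *Far patch $i$* is centered at $z_i+(1+\varepsilon/2)e_i$ and has total rate 1. Only lizard $i$ sees it, at distances in $[1,1+\varepsilon]$.
* *Near patch $i$* is centered at distance $4\varepsilon/5$ from the origin, at angle $50^\circ$ from $e_i$ and $70^\circ$ from $e_{i+1}$. It has total rate $4/5$. Since $4\cos70^\circ>1$, exactly the lizards $i$ and $i+1$ see it. It is within distance $\varepsilon$ of both, and nearer to $i$.

The assumptions of Section 2 hold. From now on put $Z_i(t)=G_i(t)-t$. Lizard $i$ claims none of its far patch when $Z_i\ge0$, and all of it when $Z_i\le-\varepsilon t$.

Call a function $Z:[T,\infty)\to\mathbb R^3$ a *$\delta$-path* if $|Z(t)|\le3t$ and there are measurable functions $\pi_i:[T,\infty)\to[\frac12,1]$ with the following properties:

* $\pi_i(t)=1$ when $Z_i(t)>\delta t$, and $\pi_i(t)=\frac12$ when $Z_i(t)<-\delta t$.
* For $T\le s\le t$,
$$\Big|Z(t)-Z(s)-\int_s^tf\Big|\le\delta t,\qquad\text{where}\quad f_i=\frac{\pi_i(3-4\pi_{i-1})}5.$$

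**Lemma 6:** *For every $\delta>0$ there is an $\varepsilon>0$ such that the following holds under trespassing for all large $T$. Given any history up to time $T$ with $|Z(T)|\le T$, the conditional probability that $Z$ is a $\delta$-path on $[T,\infty)$ is at least $1/2$.*

**Proof:** Consider a block of time $[t,t+\ell)$, where $\ell\ge1$. Condition on the past, and suppose that all $G_i(t)\le4t$. Then both lizards that see a near patch claim all of it at time $t$. Let $\lambda_i\in[0,1]$ be the rate of the far prey claimed by $i$ at time $t$, and put $\pi_i=1/(1+\lambda_i)$.

We compare the block with an ideal process driven by the same landings. In the ideal process the thresholds are frozen, new pursuits of near prey take no time, and new pursuits of far prey take time exactly 1. The absences of lizard $i$ then depend only on far patch $i$, so the absences of different lizards are independent.

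Each lizard alternates between exponential waits of rate $\lambda_i$ and absences of length 1. Its stationary probability of being on its perch is $\pi_i$. It couples with a stationary copy after any interval of length 2 in which no prey lands in its far patch. So the probability of being on the perch approaches $\pi_i$ exponentially fast, uniformly in $\lambda_i$.

Lizard $i$ takes prey from near patch $i-1$ only while lizard $i-1$ is away. Its expected number of ideal captures in the block is therefore
$$\ell\,\pi_i\Big(\lambda_i+\frac45+\frac45(1-\pi_{i-1})\Big)+O(1)=\ell(1+f_i)+O(1),$$
with absolute constants.

The real and ideal processes begin the same pursuits unless one of two events occurs. The first is that two landing times differ by an amount in $[0,\varepsilon]\cup[1,1+\varepsilon]$. This has probability $O(\varepsilon\ell)$. The second is that the profitability of some prey falls between a frozen rate and the current one. For fixed $\ell$ and $\varepsilon$, this has probability $o(1)$ as $t\to\infty$, uniformly in the past. Indeed, the rates change by $O((\ell+\text{number of landings})/t)$ during the block, and the profitabilities of visible prey have bounded densities.

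By the Cauchy–Schwarz inequality,
$$\mathrm E[Z_i(t+\ell)-Z_i(t)\mid\text{past}]=\ell f_i+O\big(1+\ell\sqrt{\varepsilon\ell+o(1)}\big).$$
Choose $\ell$ large, then $\varepsilon<\delta/2$ small, and then $T$ large, so that the error is at most $\delta\ell/4$ for all $t\ge T$.

Divide $[T,\infty)$ into blocks starting at $t_k=T+k\ell$, and define $\pi_i$ on each block as above. The block increments of $Z$, centered by their conditional means, have bounded conditional second moments. We apply Kolmogorov's inequality on the ranges $[2^jT,2^{j+1}T]$, together with Poisson tail bounds. With probability tending to one as $T\to\infty$, uniformly in the history, all of the following hold:

* $G_i(t)\le4t$ for all $t\ge T$. (Each lizard sees prey at total rate $13/5$.)
* At most $\sqrt{t_k}$ prey land in block $k$, for every $k$.
* The sum of the centered increments up to time $t_k$ has norm at most $\delta t_k/8$, for every $k$.

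On this event $|Z(t)|\le3t$, and
$$\Big|Z(t)-Z(s)-\int_s^tf\Big|\le\frac{\delta t}2+O(\sqrt t+\ell)\le\delta t.$$
If $t$ lies in block $k$, then $Z_i(t)>\delta t$ implies $Z_i(t_k)>0$, and $Z_i(t)<-\delta t$ implies $Z_i(t_k)<-\varepsilon t_k$. So the functions $\pi_i$ have the required values. ∎

For $z\in\mathbb R^3$, let $U_i=z_i$ if $z_i\ge0$ and $U_i=2z_i$ otherwise. Put
$$S=\sum_i|U_i|,\qquad Q=-\sum_iU_iU_{i+1},\qquad V(z)=S^2+4Q.$$
The function $V$ is locally Lipschitz and positively homogeneous of degree two, and $V\le4S^2$.

**Lemma 7:** *There is a $\delta>0$ such that, for every $\delta$-path $Z$ on $[T,\infty)$ with $V(Z(T))\ge(T/20)^2$, the ratio $Z(t)/t$ has no limit.*

**Proof:** If $Z$ is a $\delta$-path and $T'\ge T$, then $s\mapsto Z(T's)/T'$ is a $\delta$-path on $[1,\infty)$. By the Arzelà–Ascoli theorem, any sequence of $\delta_n$-paths on $[1,\infty)$ with $\delta_n\to0$ has a subsequence that converges uniformly on $[1,2]$ to a Lipschitz function $z$. Call such a function a *limit path*.

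Almost everywhere on $\{z_{i-1}\ne0\}$, the derivative $z_i'$ has magnitude at least $1/10$ and sign opposite to that of $z_{i-1}$. On the other hand, $z_i'=0$ almost everywhere on $\{z_i=0\}$. So at almost every time, either $z=0$ or no coordinate of $z$ vanishes. In the latter case,
$$U_i'=-\tfrac15\sigma_{i-1},\qquad\text{where }\sigma_i=\operatorname{sgn}z_i. \tag{8}$$
It follows that
$$S'=-\tfrac15\sum_i\sigma_i\sigma_{i-1},\qquad Q'=\tfrac15\Big(S+\sum_i\sigma_{i-1}U_{i+1}\Big)\ge0.$$
If the three signs are not all equal, then $S'=1/5$. If they are all equal, then $S'=-3/5$ and $Q'=2S/5$. In both cases $V'\ge2S/5$. Hence $(\sqrt V)'\ge1/10$ wherever $V>0$.

Thus a limit path with $V(z(1))\ge(1/20)^2$ has $V(z(2))\ge(3/20)^2$. By compactness and scaling, for all small enough $\delta$ a $\delta$-path satisfies
$$V(Z(t))\ge(t/20)^2\ \Longrightarrow\ V(Z(2t))\ge(2t/20)^2.$$

Suppose that the lemma is false. Then there are $\delta_n\to0$ and $\delta_n$-paths that satisfy its hypothesis and have $Z(t)/t\to y_n$. The implication above gives $V(y_n)\ge1/400$. Along a subsequence, $y_n\to y\ne0$. Rescaling the $n$th path at a sufficiently late time shows that $z(s)=sy$ is a limit path. So no coordinate of $y$ vanishes, and (8) gives $\operatorname{sgn}y_i=-\operatorname{sgn}y_{i-1}$ for all $i$. This is impossible on a cycle of length three. ∎

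**Theorem 3:** *For a suitable $\varepsilon>0$, the three lizards above have the following property. Under trespassing, with positive probability, their vector of thresholds does not converge.*

**Proof:** Take $\delta$ from Lemma 7, and then take $\varepsilon$ and a large integer $T$ from Lemma 6. With positive probability, the only landings before time $T$ are one in near patch 1 during each interval $(k/2,\,k/2+1/4)$, for $2\le k\le2T-1$.

Lizard 1 catches all of these prey, so $Z(T)=(T-1)(1,-1,-1)$. Then $|Z(T)|\le T$ and $V(Z(T))=25(T-1)^2$. By Lemmas 6 and 7, with conditional probability at least $1/2$, the rates $\gamma_i(t)=1+Z_i(t)/t$ do not all converge. The threshold distances are their reciprocals. ∎

## 5. Discussion

Under territorial competition, a lizard that records only its gains and its age ends up foraging optimally against its neighbors. It needs no knowledge of their number, positions or thresholds, beyond yielding when it is outranked. The limiting territories do not depend on the initial rates or on early luck.

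By Theorem 1, the three lizards of Theorem 3 converge if they respect each other's claims. Trespassing changes the sign of the interaction. A hungry territorial lizard claims more ground and makes its neighbors hungrier. A hungry lizard among trespassers spends longer away from its perch and so feeds its neighbors. Around an odd cycle, this second effect can prevent convergence.

Our results leave some cases open. We have not proved a rate of convergence for infinite populations. The counterexample uses three lizards and a non-uniform density, so it does not decide whether trespassers converge when there are only two of them, or when the lawn is uniform. We have also assumed that a lizard knows the expected yield of each prey. A lizard that must learn the chance of escape has to explore, and would need a different rule.

## Appendix

Let $M$ be a locally square-integrable martingale starting at zero, with predictable quadratic variation $\langle M\rangle$. We use the following standard facts.

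**(M1)** Almost surely, $M$ converges if $\langle M\rangle_\infty<\infty$, and $M(t)=o(\langle M\rangle_t)$ otherwise [8].

**(M2)** If the jumps of $M$ are at most $B$ in size and $\langle M\rangle_t\le Ct$, then
$$\Pr\Big(\sup_{s\le t}|M(s)|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2(Ba+Ct)}\Big)$$
(see [13]). Applying this at the times $t=2^k$ gives $M(t)=O(\sqrt{t\log\log t})$ almost surely.

**(M3)** Suppose that $M$ is vector-valued with bounded jumps, and that its matrix $\langle M\rangle_t$ is continuous, with $\langle M\rangle_t/t\to\Gamma$ almost surely for a constant matrix $\Gamma$. Then $M(n\,\cdot)/\sqrt n$ converges in distribution to Brownian motion with covariance $\Gamma$ [5, Chapter 7, Theorem 1.4].

## References

1. M. Benaïm and M. Faure, Stochastic approximation, cooperative dynamics and supermodular games, *Ann. Appl. Probab.* 22 (2012). arXiv:1001.4871.
2. E. Boursier, T. Garrec, V. Perchet and M. Scarsini, Making the most of your day: online learning for optimal allocation of time, *NeurIPS*, 2021. arXiv:2102.08087.
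3. L. Glass and J. S. Pasternack, Stable oscillations in mathematical models of biological control systems, *J. Math. Biol.* 6 (1978), 207–223.
4. L. A. Goldberg, W. E. Hart and D. B. Wilson, Learning foraging thresholds for lizards: an analysis of a simple learning algorithm, *J. Theor. Biol.* 197 (1999). Preliminary version in *COLT* 1996, 2–9.
5. S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.
6. T. E. Harris, Nearest-neighbor Markov interaction processes on multidimensional lattices, *Adv. Math.* 9 (1972), 66–89.
7. C. Hoffman, A. E. Holroyd and Y. Peres, A stable marriage of Poisson and Lebesgue, *Ann. Probab.* 34 (2006), 1241–1272.
8. R. Sh. Liptser, A strong law of large numbers for local martingales, *Stochastics* 3 (1980), 217–228.
9. J. M. McNamara, An optimal sequential policy for controlling a Markov renewal process, *J. Appl. Probab.* 22 (1985), 324–335.
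10. P. Milgrom and J. Roberts, Rationalizability, learning, and equilibrium in games with strategic complementarities, *Econometrica* 58 (1990), 1255–1277.
11. M. J. Neely, Fast learning for renewal optimization in online task scheduling, *J. Mach. Learn. Res.* 22 (2021). arXiv:2007.09532.
12. J. Roughgarden, *Anolis Lizards of the Caribbean: Ecology, Evolution and Plate Tectonics*, Oxford University Press, 1995.
13. S. van de Geer, Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes, *Ann. Statist.* 23 (1995), 1779–1801.
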